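# Order of Differentiability of Multi-Foot Sticking Impacts for Floating-Base Systems using Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order trajectory optimizers for legged robots differentiate the dynamics along one fixed contact sequence. When several feet land together, as in bounding, nearby motions follow different sequences. We study how many derivatives survive for analytic floating-base systems with point feet, independent contacts, and transversal plastic impacts after which the feet stick. Let $\rho$ be the smallest relative degree from the force on one foot to the position of another. For conservative forces, which include feedforward joint torques, the flow through the landing is $C^{\rho-2}$ and is not $C^{\rho-1}$. With internal damping or feedback, this upper bound remains, and it is attained under a commutation condition. The proof uses canonical coordinates in which the energy lost in each impact is conjugate to the impact time. For a two-foot landing of a revolute robot with conservative joint forces, the order is exactly zero with rigid feet, two with damped toes, and four with elastic toes. Finally, we give a test for when staggering a pair of feet improves a planar bounding optimum to first order.

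## I. Introduction

Differential Dynamic Programming (DDP) uses First-Order (FO) and Second-Order (SO) derivatives of the flow of a system. Singh, Russell and Wensing [1] derived these derivatives for rigid contact and impact dynamics, and used them to optimize the bounding gait of a planar quadruped. Each leg of that model stands for a left–right pair, so each impact stands for two simultaneous ones. Their derivatives are exact for the lumped model. Once the pair is separated, however, an arbitrarily small perturbation decides which foot lands first. This paper asks when the FO and SO derivatives of such a landing exist, and more generally how many derivatives it has.

For a fixed sequence of transversal impacts, the flow is smooth and is linearized by saltation matrices [2], [3]. For simultaneous impacts, Remy et al. [4] found discontinuous outcomes in a quadruped model. Ballard [5] proved continuity for constraints that are orthogonal in the kinetic metric, and Pace and Burden [6] proved piecewise smoothness under the same condition. They also proved that the flow is $C^1$ when the mass matrix is block diagonal and the limbs act additively on a common body [7], noting that conventional rigid chains violate this assumption. Their model allows restitution and lift-off, which ours does not. Burden et al. [8] and Rijnen et al. [9] developed nonsmooth FO approximations for simultaneous events.

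These works give piecewise derivatives, or sufficient conditions for one classical derivative. We know of no earlier criterion for a second or higher derivative of a multi-foot landing.

### A. Contributions

The main contribution is the exact order of differentiability for any number of sticking point feet under conservative forces (Theorem 1). The order is determined by the response of the feet to each other, with no condition on the rest of the robot. Theorem 2 treats damping and feedback. Both are proved in Sec. III. As applications, Sec. IV gives explicit FO and SO criteria and compares foot designs, and Sec. V returns to the planar quadruped.

## II. Rigid-Body Dynamics

Consider a system with $n$ degrees of freedom, state $x=(q,\dot q)$, and positive-definite mass matrix $M(q)$. It has $k\ge2$ point feet with positions $p_i(q)\in\mathbb R^d$, where $d\in\{2,3\}$. The last component of $p_i$, marked by a subscript $z$, is the height $h_i$ above flat ground. Write

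$$J_i=\frac{\partial p_i}{\partial q},\qquad v_i=J_i\dot q,\qquad W_{li}=J_lM^{-1}J_i^\top .$$

A *mode* is a set $A$ of feet in contact, with stacked Jacobian $J_A$. Its dynamics are

$$M\ddot q+C\dot q=\tau(t,q,\dot q)+J_A^\top\lambda,\qquad J_A\ddot q+\dot J_A\dot q=0, \tag{1}$$

where $\tau$ collects all applied forces, including gravity. A foot joins the mode when it reaches the ground. On entry into mode $A$, the plastic impact law is

$$\dot q^+=P_A\dot q^-,\qquad P_A=I-M^{-1}J_A^\top(J_AM^{-1}J_A^\top)^{-1}J_A. \tag{2}$$

These are the contact and impact dynamics of Ref. [1]. Contacts stick and stay closed during the short interval considered, and no friction cone is imposed. The projections are nested, which is the associativity used in Ref. [9]:

$$P_AP_{A'}=P_A\quad\text{for }A'\subseteq A. \tag{3}$$

### A. Assumptions

All data are real-analytic. The configuration space is connected, and $\tau$ is defined for all states on an open time interval.

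The system has a *floating base*, in the following sense. Write $q=(p_0,\eta)$, where $p_0$ is the center of mass and $\eta$ describes orientation and shape. The kinetic energy is $\frac12m_0|\dot p_0|^2+T(\eta,\dot\eta)$, and $p_i=p_0+\varphi_i(\eta)$. The only applied force on $p_0$ is uniform gravity. The remaining, *internal* forces depend only on $(t,\eta,\dot\eta)$. Rotations act on $\eta$, preserve $T$ and the internal forces, and rotate each $\varphi_i$. Every free-floating kinematic tree whose joint forces depend on time and joint states has this form.

The forces are *conservative* if $\tau=-\partial U(t,q)/\partial q$. This covers gravity, springs, and feedforward torques at one-degree-of-freedom joints, with joint angles taken in $\mathbb R$.

A *regular landing* is a triple $(t^*,q^*,\dot q^*)$ at which all heights vanish, the stacked Jacobian of all feet has full row rank, and

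$$(J_iP_A\dot q^*)_z<0\qquad\text{for all }A\text{ and all }i\notin A .$$

Fix times $t_0<t^*<t_f$ close to $t^*$. Let $x_0$ be the state at $t_0$ whose flight leads to the landing. The *landing map* $\Phi$ sends a state near $x_0$ at time $t_0$ to the resulting state at time $t_f$. Its derivatives, when they exist, are the state transition matrices and tensors across the landing.

### B. Relative Degree and Main Results

Let $f$ be the flight vector field, and let $D$ denote the total time derivative along it. Let $G_i$ denote the $d$ vector fields along which an impulse at foot $i$ moves the state, so that $G_iF=(\partial F/\partial\dot q)M^{-1}J_i^\top$. In mode $A$, any function $F(t,x)$ satisfies

$$\dot F=DF+\sum_{i\in A}(G_iF)\lambda_i. \tag{4}$$

Define the $d\times d$ matrices $B^j_{li}=G_iD^jp_l$. Then $B^0_{li}=0$ and $B^1_{li}=W_{li}$. The *relative degree between the feet* is

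$$\rho=1+\min\{\,j:\ B^j_{li}\not\equiv0\text{ for some }i\ne l\,\}\in\{2,3,\dots,\infty\}.$$

As usual [10], it counts how often a foot position must be differentiated before the force on another foot appears. It depends on the flight dynamics alone.

**Theorem 1.** *Under the assumptions above, let the forces be conservative, and consider any regular landing.*

*(a) If $\rho<\infty$, then $\Phi$ is $C^{\rho-2}$ near $x_0$, and its derivative of order $\rho-2$ is Lipschitz. If $\rho=\infty$, then $\Phi$ is analytic near $x_0$.*

*(b) If $\rho<\infty$, then $\Phi$ is not $C^{\rho-1}$ on any neighborhood of $x_0$. For $k=2$ and almost every regular landing, $\Phi$ has no derivative of order $\rho-1$ at $x_0$ itself.*

For a vector field $X$, write $\operatorname{ad}X=\partial_tX+[f,X]$.

**Theorem 2.** *Let the internal forces be arbitrary, with the other assumptions unchanged. Then Theorem 1(b) still holds. Moreover, $\Phi$ is $C^r$ near $x_0$ whenever $r\le\rho-2$ and*

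$$[G_i,\operatorname{ad}^jG_l]\equiv0\qquad(0\le j\le r,\ i\ne l). \tag{5}$$

Brackets of vector-valued objects are taken componentwise throughout.

## III. Derivatives of the Landing Map

We first split $\Phi$ into analytic branches and compare their footholds, which gives the upper bound on smoothness. We then use symplectic geometry to show that the rest of the state is as smooth as the footholds.

### A. Branches

Let $\sigma$ be an ordering of the feet. Follow the current mode, forward or backward in time, until the next foot in $\sigma$ has zero height, and apply (2). Repeat for all feet, and then flow to $t_f$. By regularity and the implicit function theorem, this defines an analytic *branch* $\Phi^\sigma$ near $x_0$, with analytic touchdown times $t_i^\sigma$ and footholds $c_i^\sigma$. This construction follows Ref. [6].

Call $\sigma$ *active* at $x$ if its times occur in the order $\sigma$, with ties allowed. Near the landing, each airborne foot descends strictly in every mode, so an active branch is the true motion. By (3), tied feet can be processed in any order. The active orderings are therefore exactly those that sort the true touchdown times. Any two are connected by exchanges of adjacent tied feet.

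Consider an adjacent exchange

$$\sigma=(A,i,l,\dots),\qquad\sigma'=(A,l,i,\dots).$$

Let $t_i$ and $t_l$ be the times at which feet $i$ and $l$ would reach the ground if mode $A$ continued. Their *stagger* is $s=t_l-t_i$. Raising foot $l$ alone at time $t^*$ changes $s$ at a nonzero rate, so $\mathrm ds\ne0$. Hence an analytic function that is $O(s^j)$ is divisible by $s^j$.

**Lemma 1.** *If $\Phi^\sigma-\Phi^{\sigma'}=O(s^{r+1})$ for every adjacent exchange, then $\Phi$ is $C^r$ with Lipschitz $r$-th derivative. The hypothesis always holds for $r=0$.*

*Proof.* At each $x$, all active branches have the same derivative $\Phi_j(x)$ of each order $j\le r$. The set where an ordering is active is closed, so every ordering active sufficiently near $x$ is active at $x$. Thus each $\Phi_j$ is continuous, and for $j<r$ it is differentiable with derivative $\Phi_{j+1}$. The map $\Phi_r$ is a continuous selection of finitely many smooth maps, so it is locally Lipschitz [11]. Finally, the two branches agree on $s=0$ by (3). ∎

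### B. Response of an Airborne Foot

Let $x^A(t)$ be the motion in mode $A$. Let $x^{A+i}(t)$ be the motion that results when foot $i$ lands at $t_i$. Extend both to either side of $t_i$, and let $[\![F]\!]$ denote the jump of $F$ at that impact.

**Lemma 2.** *If $G_\nu D^jF\equiv0$ for all $j<m$ and $\nu\in A\cup\{i\}$, then*

$$F(t,x^{A+i}(t))-F(t,x^A(t))=\frac{(t-t_i)^m}{m!}[\![D^mF]\!]+O(|t-t_i|^{m+1}).$$

*Proof.* For $j<m$, the function $D^jF$ is unchanged by the impulses. By (4), its time derivative along either motion is $D^{j+1}F$. Apply Taylor's theorem at $t_i$. ∎

Now let $1\le m\le\rho-1$, and take $F=p_l$. Put $\chi=[\![D^mp_l]\!]$, and let $v'$ be the velocity of foot $l$ just after foot $i$ lands.

In branch $\sigma'$, foot $l$ lands at time $t_l$. At that time in branch $\sigma$, its position differs by $s^m\chi/m!+O(s^{m+1})$, and its velocity is $v'+O(s)$ with $v'_z<0$. Solving for zero height gives

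$$t_l^\sigma-t_l^{\sigma'}=-\frac{s^m}{m!}\frac{\chi_z}{v'_z}+O(s^{m+1}), \tag{6}$$

$$c_l^\sigma-c_l^{\sigma'}=\frac{s^m}{m!}\Big(\chi-\frac{\chi_z}{v'_z}v'\Big)+O(s^{m+1}). \tag{7}$$

The same estimates hold for foot $i$ with the roles exchanged.

### C. Upper Bound on Smoothness

This section proves Theorem 1(b) for arbitrary internal forces. Put $m=\rho-1$, label the feet so that $B:=B^m_{21}\not\equiv0$, and at first ignore all other feet.

Apply (7) with $A=\emptyset$, $i=1$ and $l=2$. For $m=1$ we have $v'=v_2+\chi$, and for $m\ge2$ we have $v'=v_2$. In both cases, the coefficient of $s^m$ vanishes exactly when

$$\chi\wedge v_2=0,\qquad\text{where }\chi=D^mp_2(t,q,P_{\{1\}}\dot q)-D^mp_2(t,q,\dot q). \tag{8}$$

We show that (8) fails at almost every landing. The floating-base structure gives two facts. The matrix $B$ does not depend on $p_0$, $\dot p_0$ or gravity, and a rotation $R$ of the state changes it to $RBR^\top$.

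*Velocities.* Fix $(t,q)$ with $J_{\{1,2\}}$ of full rank, and suppose that (8) holds for all $\dot q$. We claim that $B(t,q,\cdot)\equiv0$.

If $m=1$, then $\chi=-W_{21}W_{11}^{-1}v_1$. Since $v_1$ and $v_2$ can be chosen independently and $d\ge2$, this forces $W_{21}=0$.

If $m\ge2$, differentiate (8) along an impulse $\Lambda$ at foot 1. This leaves $v_2$ and $P_{\{1\}}\dot q$ unchanged, so

$$(B\Lambda)\wedge v_2=0\qquad\text{for all }\dot q\text{ and }\Lambda.$$

Adding a vector to $\dot p_0$ adds it to $v_2$ and leaves $B$ unchanged. Thus $B\Lambda$ is parallel to every vector, so it is zero. This proves the claim.

Let $\mathcal Z$ be the set of $(t,q)$ with $B(t,q,\cdot)\equiv0$. At a full-rank $(t,q)\notin\mathcal Z$, the claim and analyticity show that (8) fails for almost every $\dot q$.

*Configurations.* Since $B$ is analytic and not identically zero, $\mathcal Z$ has measure zero. It is also invariant under rigid motions. Let $\Sigma$ be the manifold of full-rank configurations with $h_1=h_2=0$ and $p_1\ne p_2$. The last condition removes only a null set of landings.

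At a point of $\Sigma$, infinitesimal rigid motions change $h_1$ and $h_2$ independently. The action map from $SE(d)\times\Sigma$ to the configuration space is therefore a submersion. Preimages of null sets under submersions are null. By the invariance of $\mathcal Z$, almost every $(t,q)$ with $q\in\Sigma$ lies outside $\mathcal Z$.

*Conclusion.* The foothold $c_2$ can be read from the final state. When (8) fails, its two one-sided Taylor expansions along a line crossing $s=0$ differ in degree $m$. So $\Phi$ has no $m$-th derivative there. This happens at almost every regular two-foot landing, which proves (b) for $k=2$.

For $k>2$, consider landings of feet 1 and 2 with the other feet slightly above the ground. They form an open set of two-foot landings that accumulates at the given landing. Near each of them, $c_2$ is the foothold of the two-foot problem. Hence every neighborhood of $x_0$ contains points with no $m$-th derivative. ∎

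### D. Canonical Coordinates for a Landing

Choose local coordinates $q=(y,p_1,\dots,p_k)$ with momenta $\pi=(\pi_y,\pi_1,\dots,\pi_k)$. Shrinking $[t_0,t_f]$ only composes $\Phi$ with analytic flows, so one chart suffices.

For conservative forces, flight has a Hamiltonian $H(t,q,\pi)$, and

$$v_i=\frac{\partial H}{\partial\pi_i},\qquad G_iF=\frac{\partial F}{\partial\pi_i}=\{p_i,F\},\qquad DF=\partial_tF+\{F,H\}.$$

In mode $A$, forces $\lambda_i$ are added to $\dot\pi_i$ to maintain $v_A=0$. An impact changes only $\pi_A$.

For use in Sec. III-F, this section and the next allow feet of any dimension and any analytic $H$ defined for all $\pi$. We require only that, for each $A$, the equations $v_A=0$ determine $\pi_A$ uniquely and have an invertible Jacobian in $\pi_A$. Sections III-A and III-B apply unchanged, with uniqueness in place of (3).

**Lemma 3.** *On any branch, let $z=(y,\pi_y)$ be evaluated at $t_f$, and let $E_i$ be the drop in $H$ when foot $i$ lands. There are analytic functions $\mu_i$ such that the symplectic form $\omega=\mathrm d\pi\wedge\mathrm dq$ of the initial state equals*

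$$\omega=\mathrm d\pi_y\wedge\mathrm dy+\sum_i\mathrm d\mu_i\wedge\mathrm dc_i^\sigma-\sum_i\mathrm dE_i\wedge\mathrm dt_i^\sigma. \tag{9}$$

*Only the non-vertical components of $c_i^\sigma$ and $\mu_i$ appear. The functions on the right are local coordinates on the initial states.*

*Proof.* We use the Poincaré–Cartan form $\theta=\pi\cdot\mathrm dq-H\,\mathrm dt$ [12], and drop the superscript $\sigma$. On an arc in mode $A$, the position $p_i=c_i$ is constant in time for $i\in A$. Differentiating the action of the arc with respect to the initial state, and integrating by parts, gives

$$\mathrm d\!\int(\pi\cdot\dot q-H)\,dt=\theta_{\rm end}-\theta_{\rm start}-\sum_{i\in A}\Big(\int\lambda_i\,dt\Big)\cdot\mathrm dc_i .$$

This also holds for arcs of negative duration. When foot $j$ lands, with impulses $\Lambda_i$ on the feet in contact,

$$\theta^+-\theta^-=\sum_i\Lambda_i\cdot\mathrm dc_i+E_j\,\mathrm dt_j .$$

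Let $I_i$ be the sum of all impulses and force integrals at foot $i$, and let $\mathcal S$ be the total action. Summing over the branch gives

$$\theta(t_0)=\pi_y\cdot\mathrm dy+\sum_i\big(\pi_i(t_f)-I_i\big)\cdot\mathrm dc_i-\sum_iE_i\,\mathrm dt_i-\mathrm d\mathcal S .$$

The exterior derivative is (9), with $\mu_i=\pi_i(t_f)-I_i$. The vertical components of $c_i$ are zero. So (9) involves $2(n-kd)+2k(d-1)+2k=2n$ functions, and their differentials are independent because $\omega$ is nondegenerate. ∎

Each branch therefore extends to a canonical transformation, although it dissipates energy. The next lemma compares two such transformations.

**Lemma 4.** *Let $(z,e,\mu)$ and $(z',e',\mu')$ be analytic coordinates near a point with $e_1=0$. Suppose that*

$$\Omega(z)+\sum_a\mathrm d\mu_a\wedge\mathrm de_a=\Omega(z')+\sum_a\mathrm d\mu'_a\wedge\mathrm de'_a ,$$

*where $\Omega$ is the standard symplectic form. Put $\varepsilon=e_1$, let $r\ge1$, and suppose that*

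$$z'-z=O(\varepsilon),\qquad e'-e=O(\varepsilon^{r+1}),\qquad\mu_1'-\mu_1=O(\varepsilon^r).$$

*Then $z'-z=O(\varepsilon^{r+1})$.*

*Proof.* Evaluate the identity on the unprimed coordinate vectors $\partial_\varepsilon$ and $\partial_b=\partial/\partial z_b$:

$$0=\Omega(\partial_\varepsilon z',\partial_bz')+\sum_a\big(\partial_\varepsilon\mu'_a\,\partial_be'_a-\partial_b\mu'_a\,\partial_\varepsilon e'_a\big).$$

The hypotheses give

$$\partial_be'_a=O(\varepsilon^{r+1}),\qquad \partial_\varepsilon e'_a=\delta_{a1}+O(\varepsilon^r),\qquad \partial_b\mu'_1=O(\varepsilon^r).$$

Hence $\Omega(\partial_\varepsilon z',\partial_bz')=O(\varepsilon^r)$ for every $b$. Since $\partial z'/\partial z=I+O(\varepsilon)$ and $\Omega$ is nondegenerate, $\partial_\varepsilon z'=O(\varepsilon^r)$. Integrate from $\varepsilon=0$, where $z'=z$. ∎

### E. Lower Bound on Smoothness

In (9), the variable conjugate to the stagger is an impact energy, so we need to estimate its response to the other feet.

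The operator $D$ is a derivation of the Poisson bracket. Differentiating $\{D^aF,D^bF'\}\equiv0$ gives $\{D^{a+1}F,D^bF'\}=-\{D^aF,D^{b+1}F'\}$. By induction on $a+b$,

$$\{F,D^jF'\}\equiv0\ \text{ for all }j\le r\quad\Longleftrightarrow\quad\{D^aF,D^bF'\}\equiv0\ \text{ for all }a+b\le r. \tag{10}$$

**Lemma 5.** *Let $1\le r\le\rho-2$. The energy lost when foot $l$ lands is a function $E_l(t,x)$ of the pre-impact state, the same in every mode. It satisfies $G_iD^jE_l\equiv0$ for $j\le r-1$ and $i\ne l$.*

*Proof.* Since $r\ge1$, the velocities of the other feet do not depend on $\pi_l$. The impact therefore changes only $\pi_l$. Let $T_\Lambda$ add a constant $\Lambda$ to $\pi_l$. The impulse $\Lambda(t,x)$ and the energy loss are given by

$$v_l(t,T_\Lambda x)=0,\qquad E_l=-\int_0^1\Lambda\cdot v_l(t,T_{\vartheta\Lambda}x)\,d\vartheta. \tag{11}$$

Fix $i\ne l$ and $a\le r-1$. Let $X$ be the Hamiltonian vector field, at fixed $t$, of a component of $D^ap_i$. By (10), $Xv_l=0$.

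The map $T_\Lambda$ is canonical, and it preserves $D^ap_i$ because $B^a_{il}\equiv0$. It therefore preserves $X$, and $X(v_l\circ T_\Lambda)=0$ for every constant $\Lambda$. Differentiating (11) along $X$ now gives $X\Lambda=0$ and then $XE_l=0$.

Thus $\{D^ap_i,E_l\}\equiv0$ for all $a\le r-1$, and (10) gives the claim. ∎

**Proposition 1.** *In the Hamiltonian setting of Sec. III-D, let $1\le r\le\rho-2$. Then $\Phi^\sigma-\Phi^{\sigma'}=O(s^{r+1})$ for every adjacent exchange.*

*Proof.* The part of either branch after $i$ and $l$ have landed is the same analytic function of the motion in mode $A\cup\{i,l\}$. We may therefore ignore the later feet and count their coordinates as part of $y$.

Apply Lemma 3 to both branches, and in each one rewrite

$$\mathrm dE_i\wedge\mathrm dt_i+\mathrm dE_l\wedge\mathrm dt_l=\mathrm dE_l\wedge\mathrm d(t_l-t_i)+\mathrm d(E_i+E_l)\wedge\mathrm dt_i .$$

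For branch $\sigma$, take $e_1=t_l^\sigma-t_i^\sigma$ and $\mu_1=-E_l$. Let the other components of $e$ be $t_i^\sigma$, the touchdown times of $A$, and the footholds. Use primes for the same quantities on branch $\sigma'$. We check the hypotheses of Lemma 4.

1. The times and footholds of $A$ are identical on both branches. Those of $i$ and $l$ differ by $O(s^{r+1})$, by (6) and (7) with $m=r+1$. Hence $e'-e=O(s^{r+1})$. Also $e_1=s+O(s^{r+1})$, so orders in $e_1$ and in $s$ agree.

2. The branches agree on $s=0$, so $z'-z=O(s)$.

3. Branch $\sigma'$ evaluates $E_l$ along $x^A$ at $t_l$. Branch $\sigma$ evaluates it along $x^{A+i}$ at $t_l+O(s^{r+1})$. Lemma 5, and Lemma 2 with $m=r$, give $\mu_1'-\mu_1=O(s^r)$.

Lemma 4 gives $z'-z=O(s^{r+1})$. The final state is an analytic function of $z$ and the footholds, which proves the claim. ∎

Proposition 1 and Lemma 1 prove Theorem 1(a) for finite $\rho$. If $\rho=\infty$, adjacent branches agree to every order at $x_0$. Being analytic, all branches then coincide. This completes the proof of Theorem 1. ∎

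DDP also differentiates with respect to the controls. Suppose that $U$ depends analytically on a parameter vector $u$, and compute $\rho$ with $u$ as an additional argument. Then Theorem 1 holds for $\Phi(x,u)$. The estimates above are locally uniform in $u$, and in Sec. III-C the parameter is treated like $t$.

### F. Extension to Damping and Feedback

It remains to prove the positive part of Theorem 2 for $r\ge1$. We apply Proposition 1 to the Hamiltonian extension of Crouch and van der Schaft [13].

Write flight as $\dot q=M^{-1}\pi$, $\dot\pi=f_\pi(t,q,\pi)$. Introduce positions $(q,w)$ with conjugate momenta $(\xi,\pi)$, and set

$$\tilde H=\xi^\top M^{-1}\pi-w^\top f_\pi,\qquad\tilde p_i=(w_i,p_i).$$

The last component of $\tilde p_i$ is still the height. The equations for $(q,\pi)$ are the original ones, and the force on $w_i$ plays the role of $\lambda_i$.

The condition $\dot p_A=0$ determines $\pi_A$, and $\dot w_A=0$ then determines $\xi_A$. Both are linear solves with the matrix $J_AM^{-1}J_A^\top$. So $\tilde H$ meets the requirements of Sec. III-D. The landing with $w=\xi=0$ is regular, and the $(q,\pi)$ part of each extended branch is the original branch.

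For a vector field $X$ on the original state space, let $\ell_X=(\xi,-w)\cdot X$. Then

$$w_i=-\ell_{G_i},\qquad D\ell_X=\ell_{\operatorname{ad}X},\qquad \{\ell_X,\ell_Y\}=-\ell_{[X,Y]}.$$

For $i\ne l$ and $j\le r$, all four blocks of $\{\tilde p_i,D^j\tilde p_l\}$ vanish:

- $\{p_i,D^jp_l\}=0$, since neither function depends on $w$ or $\xi$.
- $\{w_i,D^jp_l\}=B^j_{li}=0$, since $r\le\rho-2$.
- $\{p_i,D^jw_l\}=0$, by the previous item and (10).
- $\{w_i,D^jw_l\}=0$, by (5).

The extension thus has relative degree at least $r+2$. Proposition 1 and Lemma 1 complete the proof of Theorem 2. ∎

Some extra condition is needed for nonconservative forces, as the following example shows (compare the nonlinear damper in Ref. [6]). Take two free point masses as feet, no gravity, and a unit-inertia wheel driven by the feedback torque $|v_1-v_2|^2$. Then $\rho=\infty$. However, the final wheel speed is a smooth function plus $-2(v_1\cdot v_2)\min(t_1,t_2)$, with $v_i$ the initial velocities, so $\Phi$ is not $C^1$.

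## IV. Benefits of Compliant Feet

### A. FO and SO Criteria

For conservative forces, the two orders used by DDP depend only on the inertia and the kinematics.

**Corollary 1.** *In the setting of Theorem 1, $\Phi$ is $C^1$ near $x_0$ if and only if $W_{li}\equiv0$ for all $i\ne l$. It is $C^2$ near $x_0$ if and only if, in addition, the columns of $M^{-1}J_i^\top$ commute with those of $M^{-1}J_l^\top$ as vector fields, for all $i\ne l$.*

*Proof.* The first condition says $B^1_{li}\equiv0$. Under it, differentiating $\{p_i,Dp_l\}\equiv0$ gives $B^2_{li}=-\{v_i,v_l\}$. Since $v_i=J_iM^{-1}\pi$, this bracket vanishes exactly when the stated vector fields commute. ∎

The second condition does not follow from the first. Take two planar unit masses as feet, put $\Delta=p_1-p_2$, and add an angle $\psi$ with kinetic energy $\frac12(\dot\psi+\Delta\times\dot\Delta)^2$. Then $W_{21}\equiv0$. But the columns $\partial_{p_{1x}}+\Delta_z\partial_\psi$ and $\partial_{p_{2z}}+\Delta_x\partial_\psi$ have bracket $2\partial_\psi$. The landing map is $C^1$ and not $C^2$.

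### B. Revolute Robots

Consider a floating tree with revolute joints and two marked points $\bar p_1,\bar p_2$ that do not always coincide. A *rigid foot* is a marked point itself. An *elastic toe* is a point mass that serves as the foot and is tied to a marked point by an isotropic linear spring. A *damped toe* also has an isotropic linear damper.

**Corollary 2.** *For conservative joint forces, the order of differentiability near every regular landing is as follows. The first row also holds for arbitrary internal forces.*

| Feet | $\rho$ | Landing map |
|---|---|---|
| Two rigid feet | 2 | Lipschitz, not $C^1$ |
| One rigid foot, one damped toe | 3 | $C^1$, not $C^2$ |
| One rigid foot, one elastic toe | 4 | $C^2$, not $C^3$ |
| Two damped toes | 4 | $C^2$, not $C^3$ |
| Two elastic toes | 6 | $C^4$, not $C^5$ |

*Proof.* Let bars denote quantities of the tree alone. We use a configuration of extreme reach, as in workspace analysis [14]. The length of $\Delta=\bar p_1-\bar p_2$ is periodic in the joint angles and independent of the base pose, so it attains a positive maximum. There $\Delta^\top(\bar J_1-\bar J_2)=0$, and hence

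$$\Delta^\top\bar W_{21}\Delta=\Delta^\top\bar W_{11}\Delta>0 .$$

Thus $\bar W_{21}\not\equiv0$.

Now follow a force from one foot to the other. It first appears in the second derivative of the position of the toe or tree on which it acts. An elastic attachment passes position to the next acceleration, which adds two differentiations. A damped attachment passes velocity, which adds one. The leading coefficient is a positive multiple of $\bar W_{21}$ or its transpose. This gives the listed values of $\rho$.

Theorem 1 settles the undamped rows. Theorem 2 and Lemma 1 extend the first row to arbitrary internal forces.

For the damped rows, we verify (5) in position–velocity coordinates. Consider the fields $G_1$ and $G_2$, together with $\operatorname{ad}G_i$ for each toe $i$. Their coefficients depend only on the configuration of the tree, and none has a component along that configuration. So they all commute. Since $\operatorname{ad}$ is a derivation of the Lie bracket, (5) follows for $j\le1$ with one toe and for $j\le2$ with two. ∎

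Series-elastic actuators add rotor angles and joint springs, but leave the robot in the first row. In this model, they do not restore even one derivative.

## V. Bounding Problem for the Planar Quadruped

### A. FO Expansion

For two feet, let $Z(x)=(q,P_{\{1,2\}}\dot q)$ be the simultaneous impact map. Since $G_iZ=0$, the value of $Z$ does not jump at either impact, and $\dot Z=DZ$ in every mode. In double support, $Z$ is the state itself. Define

$$\zeta_A=DZ(t^*,q^*,P_A\dot q^*)-DZ(t^*,q^*,P_{\{1,2\}}\dot q^*),$$

$$\alpha_1=\frac{(J_1\dot q^*)_z}{(J_1P_{\{2\}}\dot q^*)_z},\qquad\alpha_2=\frac{(J_2\dot q^*)_z}{(J_2P_{\{1\}}\dot q^*)_z}.$$

Start at time $t_1$ and work to first order in $s$. Branch $12$ spends time $\alpha_2s$ in mode $\{1\}$. Branch $21$ spends time $s$ in flight and $-\alpha_1s$ in mode $\{2\}$. Both spend the remaining time in double support. Their Jacobians at $x_0$ therefore differ by $K\,\mathrm ds$, where

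$$K=\Psi\big(\alpha_2\zeta_{\{1\}}+\alpha_1\zeta_{\{2\}}-\zeta_\emptyset\big) \tag{12}$$

and $\Psi$ is the double-support transition matrix from $t^*$ to $t_f$. If $\Gamma$ is the mean of the two Jacobians, then

$$\Phi(x_0+\delta x)=\Phi(x_0)+\Gamma\,\delta x+\tfrac12K\,|\mathrm ds\,\delta x|+O(|\delta x|^2). \tag{13}$$

This is a closed-form instance of the approximations in Refs. [8], [9]. Computing $K$ requires only FO derivatives of the contact and impact dynamics, such as those of Ref. [1].

### B. Staggering a Lumped Pair

Take a planar floating tree with two identical two-link revolute legs at a common hip, and forces that are symmetric in the two legs. Call a state *symmetric* if the legs have equal angles and rates. On symmetric states, the pair moves as one leg with doubled inertia and torque, as in the lumped model.

**Proposition 2.** *For this system, $K\ne0$ at almost every symmetric regular landing.*

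*At any symmetric regular landing, let $\mathcal J(x)=L(x,\Phi(x))$, where $L$ is smooth and invariant under exchange of the legs. If $x_0$ is stationary among symmetric states, then*

$$\mathcal J(x_0+\delta x)=\mathcal J(x_0)+\tfrac12\beta\,|\mathrm ds\,\delta x|+O(|\delta x|^2),\qquad\beta=\frac{\partial L}{\partial\Phi}K. \tag{14}$$

*Whenever $K\ne0$, there are quadratic tracking costs, with either sign of $\beta$, for which $x_0$ is a strict local minimizer among symmetric states.*

*Proof.* Let $J_{\rm leg}$ and $M_{\rm leg}$ be the $2\times2$ Jacobian and mass blocks of one leg. At a symmetric configuration, opposite impulses on the two feet move the legs oppositely and leave all other coordinates at rest. Hence

$$W_{11}-W_{21}=J_{\rm leg}M_{\rm leg}^{-1}J_{\rm leg}^\top .$$

If $v$ is the common foot velocity, then $v'=Nv$, where $N=J_{\rm leg}M_{\rm leg}^{-1}J_{\rm leg}^\top W_{11}^{-1}$.

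The matrix $N$ is analytic, is independent of the height of the robot, and has rank one when the knee is straight. So at almost every symmetric landing configuration, it is not a multiple of the identity. For almost every $v$, the vector $Nv$ is then not parallel to $v$, and (7) with $m=1$ gives $K\ne0$.

Next write

$$\mathcal J=\tfrac12(\mathcal J^{12}+\mathcal J^{21})+\tfrac12\operatorname{sgn}(s)\,(\mathcal J^{12}-\mathcal J^{21}).$$

Exchanging the legs swaps the branches, so the first term is invariant. Its derivative at $x_0$ vanishes in antisymmetric directions by invariance, and in symmetric directions by hypothesis. The second term gives (14).

Finally, the exchange reverses both $s$ and the difference of the branches. It therefore fixes $K$, and it commutes with $\Gamma$. Consider the invariant cost

$$L=\tfrac12\big|x-x_0-\gamma\,\Gamma^\top K\big|^2+\tfrac12\big|\Phi-\Phi(x_0)+\gamma K\big|^2 .$$

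On symmetric states, the gradient of $\mathcal J$ vanishes at $x_0$, and its Hessian is the restriction of $I+\Gamma^\top\Gamma+O(\gamma)$. For small $|\gamma|$, this makes $x_0$ a strict local minimizer, while $\beta=\gamma|K|^2$. ∎

The scalar $\beta$ plays the role of a mode-insertion gradient [15]. If $\beta<0$, landing either foot slightly earlier lowers the cost to first order, although the lumped problem is stationary.

Proposition 2 concerns the closed-contact model (1)–(2). With rigid feet, the second impact may require a tensile impulse at the first foot. If that foot is released instead, the outcome can be discontinuous [4], [6]. When $\rho\ge3$, feet already on the ground receive no further impulse.

## VI. Conclusions

For analytic floating-base systems with conservative forces, a regular landing of sticking point feet has exactly $\rho-2$ continuous derivatives. The upper bound follows from rigid-motion and Galilean invariance, and it persists under internal damping and feedback. The lower bound follows from the conjugacy of impact energies and impact times. In particular, the SO derivatives of a lumped model do not extend continuously across the two-foot landing of a rigid revolute robot, while the compliant toes of Sec. IV make that landing twice continuously differentiable.

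Slip, lift-off, restitution, grazing and redundant contacts are not covered. For nonconservative forces, we do not determine the exact order when condition (5) fails.
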